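# A Short Proof of the Bounded-Gap Theorem, with Corrected Constants, for the Symmetric Two-Pair Two-Way Relay Channel with an Intermittent Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pairs of users exchange messages through a shared relay, and their access to it is governed by two independent i.i.d. Bernoulli processes. For equal link strengths and rates within each pair, Lin and Wang characterized the capacity region to within a bounded gap, under delayed or instantaneous state information. We give a short proof that, in all four cases, the capacity region is within one bit per user of their outer-bound region. The downlink scheme needs no source coding, and the uplink analysis is a volume count. We obtain their inner bound for a relay with delayed state information, with a gap no larger than theirs, and their uplink outer bound for users with delayed state information. Their remaining bounds are false as printed. We give counterexamples and prove these bounds with corrections of at most one bit per user.

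## I. Introduction

A relay shared by several pairs of users may be available to each pair only part of the time. How well it can be used then depends on when the terminals learn who has access. Lin and Wang [1] studied this question for two pairs on a symmetric Gaussian channel. Their main theorem describes the capacity region, up to a bounded gap, as the intersection of an uplink region and a downlink region.

Their uplink proof uses dithered nested lattices, an MMSE filter and an external theorem on joint lattice decoding. Their downlink proof quantizes overheard symbols by successive refinement and sends the indices with a superposition code. Their converse uses results on degraded broadcast channels with feedback, wiretap channels and uplink-downlink duality.

Our contribution is a simpler proof, based on three observations.

1. **Overheard symbols need no quantization.** The relay repeats them in analog form until they are received. Each receiver's own noise level then gives it the right resolution.
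2. **Real sums of codewords can be decoded by counting volume.** We draw lattice codewords that are exactly Gaussian. Adding two of them raises the differential entropy by one bit per symbol, and this bit is the uplink gap.
3. **One linear estimate compares the two receivers in the converse.**

Apart from the point-to-point random coding theorem and elementary entropy inequalities [2], the only result we import is Siegel's mean value formula [3].

The bounded-gap characterization is proved for all channel parameters and all four combinations of state information. The exact inclusions printed in [1] cannot all be proved, because four of them are false. Section III lists the corrections, and Appendix C gives the counterexamples.

**Related work:** The static two-pair channel was treated in [4]. From [1] we keep the uplink-downlink decomposition, the three downlink phases, and the use of scalar modulo precoding [5] in the second phase. Our retransmission rule is the one used for erasure broadcast channels by Georgiadis and Tassiulas [6]. Analog sums of overheard signals appear in Maddah-Ali and Tse [7], and quantized sums in [8]. Lin and Wang later studied the intermittent broadcast channel with hybrid state information [9]. We have not had access to its full text, and our comparisons are with [1].

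The uplink scheme is a form of compute-and-forward [10]. Decoding of real or integer sums appears in [11], [12], typicality decoding of sums in [13], and Gaussian sampling from a random coset in [14]. The genie in our converse is that of Ozarow and Leung [15]. The last counterexample adapts a two-slot feedback scheme from [16].

## II. Problem Formulation

### A. Channel Model

For $i=1,2$, users $\mathsf A_i$ and $\mathsf B_i$ exchange messages $W_{\mathsf A_i},W_{\mathsf B_i}$, each of rate $R_i$, through a full-duplex relay $\mathsf R$. The four messages are independent and uniform. In slot $t=1,\dots,N$, for $\mathsf U=\mathsf A,\mathsf B$,

$$
\begin{aligned}
Y_{\mathsf U_i}[t]&=h_{\mathsf U_i\mathsf R}S_i[t]X_{\mathsf R}[t]+Z_{\mathsf U_i}[t],\\
Y_{\mathsf R}[t]&=\sum_{i=1,2}S_i[t]\big(h_{\mathsf{RA}_i}X_{\mathsf A_i}[t]+h_{\mathsf{RB}_i}X_{\mathsf B_i}[t]\big)+Z_{\mathsf R}[t].
\end{aligned}
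$$

The noises are $\mathcal{CN}(0,1)$ and the states are Bernoulli $p$, with $0<p\le1$. All are mutually independent. Each terminal obeys $\frac1N\sum_t\mathbb E|X[t]|^2\le1$.

As in [1], the setting is symmetric:

$$
|h_{\mathsf{RA}_i}|^2=|h_{\mathsf{RB}_i}|^2=g_i,\qquad |h_{\mathsf A_i\mathsf R}|^2=|h_{\mathsf B_i\mathsf R}|^2=a_i,\qquad a_1\ge a_2 .
$$

Thus $g_i=\mathsf{SNR}_{\mathsf Ri}$ and $a_i=\mathsf{SNR}_{i\mathsf R}$ in the notation of [1]. The users can undo all phases, so we take the gains to be real and nonnegative.

### B. Activity State Information

Write $S=(S_1,S_2)$. A terminal's input at time $t$ depends on its message, if any, and on its past received signals. It also depends on $S^{t-1}$ under *delayed* information ($\mathrm d$), or on $S^t$ under *instantaneous* information ($\mathrm i$). Each user decodes from its own message, its received signals and $S^N$.

The capacity region is $\mathscr C(\mathrm u,\mathrm r)$, where $\mathrm u\in\{\mathrm d,\mathrm i\}$ refers to the users and $\mathrm r\in\{\mathrm d,\mathrm i\}$ to the relay.

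## III. Main Results

*Notations:* Logarithms are to base 2. Let $\mathcal C(x)=\log(1+x)$, $c_i=\mathcal C(a_i)$ and $\gamma=\log(2\pi e/12)$. The letter $J$ ranges over nonempty subsets of $\{1,2\}$. Define

$$
\mathscr R\ominus(x,y)=\{((R_1-x)^+,(R_2-y)^+):(R_1,R_2)\in\mathscr R\}.
$$

This set contains every nonnegative point of the plain translate used in [1].

**Uplink Rate Regions:** $\mathscr R^{\rm ul}_{\rm out}(\mathrm d)$ consists of the pairs $(R_1,R_2)\ge0$ with

$$
\sum_{j\in J}R_j\le\mathbb E\,\mathcal C\Big(\Big(\sum_{j\in J}\sqrt{g_j}\,S_j\Big)^2\Big)\quad\text{for all }J. \tag{1}
$$

Replacing $g_j$ by $g_j/p$ gives $\mathscr R^{\rm ul}_{\rm out}(\mathrm i)$. In both cases, let $\mathscr R^{\rm ul}_{\rm in}(\mathrm u)=\mathscr R^{\rm ul}_{\rm out}(\mathrm u)\ominus(1,1)$.

**Downlink Rate Regions:** $\mathscr R^{\rm dl}_{\rm out}(\mathrm d)$ consists of the pairs $(R_1,R_2)\ge0$ with

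$$R_2\le pc_2,\tag{2}$$

$$R_1+\frac{R_2}{2-p}\le pc_1,\tag{3}$$

$$R_1+(2-p)R_2\le p(c_1-c_2)+p(2-p)c_2.\tag{4}$$

With $q=p(2-p)$, the region $\mathscr R^{\rm dl}_{\rm out}(\mathrm i)$ consists of the pairs $(R_1,R_2)\ge0$ with

$$
\sum_{j\in J}R_j\le\mathbb E\,\mathcal C\Big(\sum_{j\in J}a_jS_j/q\Big)\quad\text{for all }J.\tag{5}
$$

Let

$$
\mathscr R^{\rm dl}_{\rm in}(\mathrm d)=\mathscr R^{\rm dl}_{\rm out}(\mathrm d)\ominus(\Delta_1,p),\qquad
\mathscr R^{\rm dl}_{\rm in}(\mathrm i)=\mathscr R^{\rm dl}_{\rm out}(\mathrm i)\ominus(0,p^2),
$$

where $\Delta_1=\frac{p}{3-p}\big((1-p)\log3+\gamma\big)<p$. The four "out" regions and the constant $\Delta_1$ are exactly those of [1].

**Theorem 3.1 (Capacity Region to within a Bounded Gap).** *In the symmetric model of Section II, for every $(\mathrm u,\mathrm r)\in\{\mathrm d,\mathrm i\}^2$,*

$$
\mathscr C(\mathrm u,\mathrm r)\supseteq\mathscr R^{\rm ul}_{\rm in}(\mathrm u)\cap\mathscr R^{\rm dl}_{\rm in}(\mathrm r),\tag{6}
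$$

$$
\mathscr C(\mathrm u,\mathrm r)\ominus(\alpha_{\mathrm u},\alpha_{\mathrm u})\subseteq\mathscr R^{\rm ul}_{\rm out}(\mathrm u),\qquad
\mathscr C(\mathrm u,\mathrm r)\ominus(\beta_{\mathrm r},\beta_{\mathrm r})\subseteq\mathscr R^{\rm dl}_{\rm out}(\mathrm r),\tag{7}
$$

*where $\alpha_{\mathrm d}=0$, $\beta_{\mathrm d}=p^2$ and $\alpha_{\mathrm i}=\beta_{\mathrm i}=1$. If the users' encoders may not use their received signals, the same holds with $\beta_{\mathrm d}=0$.*

*In particular, the region $\mathscr O=\mathscr R^{\rm ul}_{\rm out}(\mathrm u)\cap\mathscr R^{\rm dl}_{\rm out}(\mathrm r)$ satisfies*

$$
\mathscr O\ominus(1,1)\subseteq\mathscr C(\mathrm u,\mathrm r)\qquad\text{and}\qquad\mathscr C(\mathrm u,\mathrm r)\ominus(1,1)\subseteq\mathscr O .
$$

**Remark:** The shifts compare with those of [1, Theorem 3.1] as follows.

| Bound | Shift in [1] | Shift here |
|---|---|---|
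| Inner, uplink, d and i | $(1,1)$ | $(1,1)$ |
| Inner, downlink, d | $(\Delta_1,\Delta_2)$, with $\Delta_2\ge p$ | $(\Delta_1,p)$ |
| Outer, uplink, d | $0$ | $0$ |
| Inner, downlink, i | $(0,0)$ | $(0,p^2)$ |
| Outer, uplink, i | $0$ | $1$ |
| Outer, downlink, i | $0$ | $1$ |
| Outer, downlink, d | $0$ | $p^2$, or $0$ for restricted encoders |

Appendix C shows that none of the last four shifts can be zero in the general model. We do not claim that our values are the smallest possible.

*Proof:* We first reduce achievability to separate uplink and downlink problems. In each block, the relay computes two labels $\Sigma_1,\Sigma_2$, of rates arbitrarily close to $R_1,R_2$. Either user of pair $i$ can recover its partner's message from $\Sigma_i$ and its own message. The relay broadcasts the labels in the next block, while receiving new ones. Over many blocks, the one extra block costs nothing in rate.

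Averaged over the random code, the labels are independent and uniform, so a downlink code with small average error suffices. Sections IV and V give the two constructions for delayed information, and Appendix B gives them for instantaneous information. No user's encoder uses its received signals. This proves (6).

In every construction, the energy per slot converges in probability to at most 1. We may back off the power slightly and silence a terminal whose budget is spent. The power constraint then holds surely, so a deterministic code can be selected. The rate loss is arbitrarily small because our rate expressions are continuous in the gains.

The bounds (7) are proved in Appendices A and B. The last assertion follows because all shifts are at most 1 and all the regions are closed under decreasing the rates. ∎

## IV. Proof of the Inner Bound for Uplink with Delayed State Information

We use Siegel's formula [3]: for $d\ge2$ and $\nu>0$, there is a random lattice $\Lambda\subset\mathbb R^d$ of covolume $\nu$ such that

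$$
\mathbb E\,|(\Lambda\setminus\{0\})\cap D|=\operatorname{vol}(D)/\nu\quad\text{for every Borel set }D.\tag{8}
$$

Take $(R_1,R_2)\in\mathscr R^{\rm ul}_{\rm in}(\mathrm d)$. A pair of rate zero stays silent, and we drop it from the discussion. Since $(x+y)^2\le2(x^2+y^2)$, an arbitrarily small reduction of the remaining rates turns (1) into

$$
\sum_{j\in J}(R_j+1)<I_J:=\mathbb E\,\mathcal C\Big(2\sum_{j\in J}g_jS_j\Big)\quad\text{for all }J.\tag{9}
$$

Fix a small $\epsilon>0$. Below, "w.h.p." means with probability tending to 1 as the block length $n$ grows.

**Codebooks.** Draw independent lattices $\Lambda_i\subset\mathbb C^n$ satisfying (8), with covolumes

$$
\nu_i=(\pi e)^n2^{-n(R_i+3\epsilon)}.
$$

Let $f$ be the $\mathcal{CN}(0,\mathbf I_n)$ density, and put $F_i(\mathbf x)=\sum_{\lambda\in\Lambda_i}f(\mathbf x+\lambda)$. Independently for each user of pair $i$, draw a vector with density $f$ and take its coset modulo $\Lambda_i$. Then draw $\lceil2^{nR_i}\rceil$ codewords independently from this coset, giving the point $\mathbf x$ probability $f(\mathbf x)/F_i(\mathbf x)$.

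This is the conditional law of a Gaussian vector given its coset. Hence each codeword has density $f$, whatever the lattices are. The transmitted codewords are therefore independent Gaussian vectors, *independent of the lattices*.

A transmitted codeword $\mathbf x$ occurs only once in its codebook w.h.p. To see this, note that $F_i$ is the density of $\mathbf x$ modulo $\Lambda_i$, on a cell of volume $\nu_i$. So $F_i(\mathbf x)\ge2^{-n\epsilon}/\nu_i$ except with probability at most $2^{-n\epsilon}$. By the law of large numbers, $f(\mathbf x)\le(\pi e)^{-n}2^{n\epsilon}$ w.h.p. When both bounds hold, a repetition has probability at most $2^{nR_i}f(\mathbf x)/F_i(\mathbf x)\le2^{-n\epsilon}$.

**Decoding the sums.** Let $\mathbf x_i=\mathbf x_{\mathsf A_i}+\mathbf x_{\mathsf B_i}$. The relay knows the coset $\mathbf x_i+\Lambda_i$ from the codebooks. It observes $n$ independent uses of

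$$
Y=\sum_i\sqrt{g_i}\,S_iX_i+Z,\qquad X_i\sim\mathcal{CN}(0,2),
$$

together with the states. For this channel,

$$
h_J:=h(X_J\mid Y,S,X_{J^c})=|J|\log(2\pi e)-I_J .
$$

Call $(\mathbf x_1',\mathbf x_2')$ *plausible* if, for every $J$, the conditional density of $\mathbf x'_J$ given $(\mathbf y,\mathbf s,\mathbf x'_{J^c})$ is at least $2^{-n(h_J+\epsilon)}$. The relay looks for a plausible pair in the known cosets. The true pair is plausible w.h.p., by the law of large numbers.

A wrong candidate differs from the true pair by lattice vectors $\lambda_j$ that are nonzero exactly for $j$ in some $J$. If it is plausible, then $(\lambda_j)_{j\in J}$ lies in a set of volume at most $2^{n(h_J+\epsilon)}$, because a density integrates to 1. This set is independent of the lattices. By (8) and Fubini's theorem, the expected number of such candidates is at most

$$
\frac{2^{n(h_J+\epsilon)}}{\prod_{j\in J}\nu_j}\le2^{\,n\left(\sum_{j\in J}(R_j+1)-I_J+7\epsilon\right)} .
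$$

By (9), this tends to zero when $\epsilon$ is small. So the relay finds the sums w.h.p.

**Labels.** Give each point of the coset $\mathbf x_i+\Lambda_i$ an independent uniform label from a set of size $\lceil2^{n(R_i+\epsilon)}\rceil$. Let $\Sigma_i$ be the label of $\mathbf x_i$. A user who knows its own codeword has at most $2^{nR_i}$ wrong candidates for $\mathbf x_i$. The probability that any of them has label $\Sigma_i$ is at most $2^{-n\epsilon}$. The user thus recovers its partner's codeword, and hence its message, w.h.p. ∎

## V. Proof of the Inner Bound for Downlink with Delayed State Information

The two users of pair $i$ have statistically identical channels, so we treat them as one "receiver $i$". If $a_2\le1$, every point of $\mathscr R^{\rm dl}_{\rm in}(\mathrm d)$ has $R_2=0$ and $R_1\le pc_1$, and a single-user code suffices. Assume therefore that $a_2>1$.

Every point satisfying (2)–(4) is dominated by a convex combination of $(pc_1,0)$, $(p(c_1-c_2),pc_2)$ and

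$$
(R_1^*,R_2^*)=\frac p{3-p}\big((3-p)c_1-c_2,\ (2-p)c_2\big).\tag{10}
$$

By time sharing, it is enough to achieve each of these points to within $(\Delta_1,p)$. The first is achieved by a single-user code.

For the second, superpose Gaussian codewords of power $\theta=1/(1+a_2)$ for receiver 1 and $1-\theta$ for receiver 2. Since $a_1\ge a_2$, both receivers can decode the latter at rate $p(c_2-\mathcal C(a_2\theta))\ge p(c_2-1)$. Receiver 1 subtracts it and decodes its own at rate $p\,\mathcal C(a_1\theta)$. Thus

$$
p\big(\mathcal C(a_1+a_2)-c_2,\ (c_2-1)^+\big)\tag{11}
$$

is achievable, for any $a_1\ge a_2\ge0$. Only (10) remains.

### A. Insights from the Erasure Channel

On an erasure broadcast channel [6], the transmitter keeps one queue per receiver. It holds the packets that this receiver missed and the other overheard. The XOR of the two head packets is useful to whichever receiver gets it.

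We replace the XOR by a sum divided by $\sqrt2$. Cancelling an overheard symbol then at most triples a receiver's own noise variance. This costs at most $\log 3$ bits at every SNR, so unequal SNRs need no special treatment in the retransmissions.

### B. Bounded-Gap Achievement of the Corner Point (10)

Let $L^2=6/a_2$, and let "mod $L$" reduce real and imaginary parts to $[-L/2,L/2)$. A *frame* carries the following independent symbols, for $k=1,\dots,m$:

- for receiver 1, $U_k\sim\mathcal{CN}(0,1)$ and $Q_k$ uniform on the square $[-L/2,L/2)^2\subset\mathbb C$;
- for receiver 2, $V_k\sim\mathcal{CN}(0,1-1/a_2)$.

**Phase I** ($m$ slots): Send $U_1,\dots,U_m$. Those sent in state $(0,1)$ join queue 1.

**Phase II** ($m$ slots): Send $\tilde V_k=V_k+E_k$, where $E_k=(Q_k-V_k)\bmod L$. The $\tilde V_k$ sent in state $(1,0)$ join queue 2.

**Phase III** ($\lceil(1-p)m\rceil$ slots): Send the sum of the two queue heads divided by $\sqrt2$, with an empty queue contributing zero. After the slot, remove the head of queue $i$ if $S_i=1$.

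Only past states are used. Given $V_k$, the offset $E_k$ is uniform on the square. So $E_k$ is independent of $V_k$, with mean zero and variance $L^2/6=1/a_2$. The schedule depends on the states alone, and hence every slot has power at most 1.

Divide the output of receiver $i$ by $\sqrt{a_i}$, so that its noise has variance $1/a_i$. When this receiver is on in Phase III, it multiplies its observation by $\sqrt2$ and subtracts its stored observation of the other queue's head. What remains is the head of its own queue, plus noise of variance at most $3/a_i$ that is independent of all the symbols.

The number of symbols recovered in this way is the minimum of the initial queue length and the number of Phase III slots with $S_i=1$. Both are binomial with mean $p(1-p)m+O(1)$. Their minimum therefore has mean $p(1-p)m+o(m)$.

Condition on the states of the frame. The receivers have the following observations, with expected counts given up to $o(m)$.

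| Symbol | Count | Noise variance | Information per symbol is at least |
|---|---|---|---|
| $U_k$, Phase I | $pm$ | $1/a_1$ | $c_1$ |
| $U_k$, Phase III | $p(1-p)m$ | $\le3/a_1$ | $\mathcal C(a_1/3)\ge c_1-\log3$ |
| $Q_k$, Phase II | $pm$ | $1/a_1$, then mod $L$ | $\log(a_1/a_2)-\gamma\ge c_1-c_2-\gamma$ |
| $V_k$, Phase II | $pm$ | $2/a_2$ | $\mathcal C((a_2-1)/2)=c_2-1$ |
| $V_k$, Phase III | $p(1-p)m$ | $\le4/a_2$ | $\mathcal C((a_2-1)/4)\ge c_2-2$ |

The rows for $V_k$ count $E_k$ as noise. They use the fact that a Gaussian input of power $P$, in independent noise of variance $\sigma^2$, yields at least $\mathcal C(P/\sigma^2)$ bits.

For $Q_k$, receiver 1 reduces its observation modulo $L$ and obtains $(Q_k+Z)\bmod L$. This is uniform on the square, and $h(Z\bmod L)\le h(Z)$. The information is thus at least $\log L^2-\log(\pi e/a_1)$, which is the table entry.

Stored observations may be reused, so the noises can be correlated. This does no harm, since independent inputs $\xi_k$ satisfy $I(\xi_1,\xi_2,\dots;\mathbf Y)\ge\sum_kI(\xi_k;\mathbf Y)$ for any observation $\mathbf Y$. The table entries may therefore be added.

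Now code across frames with two independent i.i.d. codebooks, emptying the queues after each frame. Each receiver sees a memoryless point-to-point channel whose letters are frames and whose output includes the states. A frame has $(3-p)m+O(1)$ slots. As $m\to\infty$, the random coding theorem gives rates at least

$$
\begin{aligned}
\frac p{3-p}\big[c_1+(1-p)(c_1-\log3)+c_1-c_2-\gamma\big]&=R_1^*-\Delta_1,\\
\frac p{3-p}\big[c_2-1+(1-p)(c_2-2)\big]&=R_2^*-p\,\frac{3-2p}{3-p}\ \ge\ R_2^*-p .
\end{aligned}
$$

This completes the proof. ∎

## Appendix

### A. Proof of the Outer Bounds with Delayed State Information

Write $W_j=W_{\mathsf A_j}$ and $Y_j=Y_{\mathsf B_j}$. We omit Fano terms, which vanish per slot as $N\to\infty$. Each chain-rule expansion uses the independence of $S[t]$ from the messages, the noises and the past.

**Uplink.** Fix $J$. Let $\Omega$ consist of all messages other than $W_J$ and all noise sequences at the users. Then $(\Omega,Y_{\mathsf R}^{t-1},S^t)$ determines every user's received signals up to time $t$. It therefore determines the time-$t$ inputs of all users except the $\mathsf A_j$ with $j\in J$. By Fano's inequality,

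$$
N\sum_{j\in J}R_j\le\sum_tI\big(W_J;Y_{\mathsf R}[t]\mid\Omega,Y_{\mathsf R}^{t-1},S^t\big).
$$

Subtract the known inputs and apply the Gaussian entropy bound given $S[t]$. Jensen's inequality over $t$ and the triangle inequality in $L^2$ then give

$$
\sum_{j\in J}R_j\le\mathbb E\,\mathcal C\Big(\Big(\sum_{j\in J}S_j\sqrt{g_jP_j(S)}\Big)^2\Big),\tag{12}
$$

where $P_j(s)=\frac1N\sum_t\mathbb E\big[|X_{\mathsf A_j}[t]|^2\mid S[t]=s\big]$, so that $\mathbb EP_j(S)\le1$. If $\mathrm u=\mathrm d$, then $P_j$ is constant, and (12) implies (1).

**Downlink.** Let $\{i,j\}=\{1,2\}$, and put

$$
K_t=(W_i,W_{\mathsf B_1},W_{\mathsf B_2},Y_1^{t-1},Y_2^{t-1},S^{t-1}).
$$

Give $W_{\mathsf B_1},W_{\mathsf B_2}$ to both receivers, and also give $W_i$ and $Y_i^N$ to receiver $j$. Fano's inequality and the chain rule yield

$$
NR_i\le\sum_tI(K_t;Y_i[t]\mid S[t]),\qquad
NR_j\le\sum_tI(X_{\mathsf R}[t];Y_1[t],Y_2[t]\mid K_t,S[t]).
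$$

Let $\tau$ be a uniformly random slot, $K=(K_\tau,\tau)$ and $X=X_{\mathsf R}[\tau]$. Then $\mathbb E|X|^2\le1$ and, with states and outputs taken at time $\tau$,

$$
R_i\le I(K;Y_i\mid S),\qquad R_j\le I(X;Y_1,Y_2\mid K,S).\tag{13}
$$

Define $\rho(s)=I(X;\sqrt sX+Z\mid K)$, with independent $Z\sim\mathcal{CN}(0,1)$. We claim that

$$
0\le\rho(s+s')-\rho(s)\le\mathcal C(s+s')-\mathcal C(s)\qquad(s,s'\ge0).\tag{14}
$$

Let $G=\sqrt sX+Z$ and $G'=\sqrt{s'}X+Z'$ have independent noises. Together they are equivalent to one observation at SNR $s+s'$, so the middle term of (14) is $I(X;G'\mid G,K)\ge0$. The estimate $\hat X=\sqrt s\,G/(1+s)$ has mean-square error at most $1/(1+s)$. Subtracting $\sqrt{s'}\hat X$ from $G'$ bounds the information by $\mathcal C(s'/(1+s))$, which proves (14).

If $\mathrm r=\mathrm d$, then $S$ is independent of $(K,X)$, and (13) gives

$$
R_i\le p\big(c_i-\rho(a_i)\big),\qquad
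R_j\le p(1-p)\big(\rho(a_1)+\rho(a_2)\big)+p^2\rho(a_1+a_2).
$$

By (14), $\rho(a_1+a_2)\le\rho(a_1)+1$. Hence the rates $R'_k=(R_k-p^2)^+$ satisfy

$$
R_i'\le p\big(c_i-\rho(a_i)\big),\qquad R_j'\le p\,\rho(a_1)+p(1-p)\rho(a_2).\tag{15}
$$

For $i=1$, use $\rho(a_2)\le\rho(a_1)$ and eliminate $\rho(a_1)$ to get (3). For $i=2$, the first inequality gives (2). Using $\rho(a_1)\le\rho(a_2)+c_1-c_2$ and eliminating $\rho(a_2)$ gives (4).

Finally, suppose that the users' encoders ignore their received signals. Then $X_{\mathsf R}^N$ is independent of the downlink noises, and correlating these noises across users changes no user's error probability. We may thus make $Y_2$ a degraded version of $Y_1$ in state $(1,1)$. This replaces $\rho(a_1+a_2)$ by $\rho(a_1)$, so (15) holds for the unshifted rates. ∎

### B. Proof for Instantaneous State Information

**Uplink inner bound.** Each user of pair $i$ multiplies its input by $S_i[t]/\sqrt p$. This preserves the average power and replaces $g_i$ by $g_i/p$. Section IV now applies.

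**Downlink inner bound.** The relay is silent in state $(0,0)$ and uses power $1/q$ otherwise. Put $c_i'=\mathcal C(a_i/q)$ and $c'=\mathcal C((a_1+a_2)/q)$. The two dominant corners of (5) are

$$
p(1-p)(c_1',c_2')+p^2(c_1',\,c'-c_1')\quad\text{and}\quad p(1-p)(c_1',c_2')+p^2(c'-c_2',\,c_2').
$$

Serving the only active receiver in states $(1,0)$ and $(0,1)$ gives the common first term. For the first corner, serve receiver 1 alone in state $(1,1)$, and note that $c'-c_1'\le1$. For the second, apply (11) to the slots in state $(1,1)$, with $p=1$ and SNRs $a_i/q$. In both cases the loss is at most $(0,p^2)$.

**Outer bounds.** For nonnegative random variables $G$ and $P$, the inequality $\mathcal C(xy)\le\mathcal C(x)+\mathcal C(y)$ and Jensen's inequality give

$$
\mathbb E\,\mathcal C(GP)\le\mathbb E\,\mathcal C(G)+\mathcal C(\mathbb EP).\tag{16}
$$

Apply Cauchy–Schwarz in (12), then (16) with $P=\sum_{j\in J}P_j(S)$. Since $\mathcal C(|J|)\le|J|$,

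$$
\sum_{j\in J}(R_j-1)\le\mathbb E\,\mathcal C\Big(\sum_{j\in J}g_jS_j\Big).
$$

On the downlink, let $P(s)$ be the relay's average power in state $s$. Fano's inequality, the Gaussian entropy bound and (16) give

$$
\sum_{j\in J}R_j\le I(X;Y_J\mid S)\le\mathbb E\,\mathcal C\Big(P(S)\sum_{j\in J}a_jS_j\Big)\le\mathbb E\,\mathcal C\Big(\sum_{j\in J}a_jS_j\Big)+1 .
$$

The final expectations in these two displays increase with $J$. They are at most the bounds defining $\mathscr R^{\rm ul}_{\rm out}(\mathrm i)$ and $\mathscr R^{\rm dl}_{\rm out}(\mathrm i)$, respectively. Applying the displays to $\{j\in J:R_j>1\}$, when it is nonempty, proves (7) with $\alpha_{\mathrm i}=\beta_{\mathrm i}=1$. ∎

### C. Counterexamples to the Uncorrected Bounds

This appendix is not used in the proof of Theorem 3.1. In each example, the hop not under discussion has gains large enough to impose no constraint.

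**1) Downlink inner bound, $\mathrm r=\mathrm i$.** Let $a_1=a_2=a>0$. The bounds (13) hold for both values of $\mathrm r$. Switching both links on and absorbing $S$ into $K$ can only increase their right sides. For this enlarged $K$,

$$
R_1\le\mathcal C(a)-\rho(a),\qquad R_2\le\rho(2a)\le2\rho(a).
$$

The last step holds because the two observations are independent given $(X,K)$. Hence $2R_1+R_2\le2\,\mathcal C(a)$ for every $p$. As $p\to1$, a corner of (5) tends to $(\mathcal C(a),\mathcal C(2a)-\mathcal C(a))$, which violates this bound. So that corner is not achievable for $p$ near 1.

**2) Uplink outer bound, $\mathrm u=\mathrm i$.** Let $p<1$. Pair 1 transmits when $S_1=1$, with power $1/p$. Pair 2 transmits when $S=(0,1)$, with power $1/(p(1-p))$. For one always-on pair with SNR $g$, condition (9) allows any rate below $\mathcal C(2g)-1$, which exceeds $\log g$. The achievable sum rate is therefore at least

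$$
p\log\frac{g_1}p+p(1-p)\log\frac{g_2}{p(1-p)} .
$$

As $g_2\to\infty$ and $g_1/g_2\to\infty$, this exceeds the sum-rate bound of $\mathscr R^{\rm ul}_{\rm out}(\mathrm i)$ by $p(1-p)\log\frac1{1-p}-o(1)$.

**3) Downlink outer bound, $\mathrm r=\mathrm i$.** Let $p<1$ and $a_1>0$. The relay serves only pair 1, using power $1/p$ when $S_1=1$. This achieves $R_1=p\,\mathcal C(a_1/p)>p\,\mathcal C(a_1/q)$, contrary to (5).

**4) Downlink outer bound, $\mathrm r=\mathrm d$.** The users can feed their received signals back through the uplink, so the correlation of their noises cannot be changed freely, as is done in [1]. Let $a_1=a_2=8$, and rescale so that the downlink gains are 1 and the relay's power is 8.

Suppose first that the relay knows the messages and the users' past noises. Let $U,V\sim\mathcal{CN}(0,63/8)$ be independent code symbols for the XORs of the two message pairs. In two slots the relay sends

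$$
\frac{U+V}{\sqrt2}\qquad\text{and}\qquad\frac{U-V}{\sqrt2}+\frac14\big(Z_{\mathsf A_2}+Z_{\mathsf B_2}-Z_{\mathsf A_1}-Z_{\mathsf B_1}\big),
$$

where the noises are those of the first slot. The average power is $63/8+1/8=8$.

A user that is on in both slots adds its outputs if it is in pair 1, or subtracts them if it is in pair 2, and divides by $\sqrt2$. It sees its symbol in Gaussian noise of variance $\frac12\big(\frac9{16}+\frac3{16}+1\big)=\frac78$, so its SNR is 9. Thus $R_1=R_2=\frac{p^2}2\mathcal C(9)$ is achievable. For $p$ near 1 this violates (3), whose right side is $p\,\mathcal C(8)$.

A strong uplink supplies the assumed knowledge accurately enough. Place the second slots two blocks after the first slots, interleaving two batches so that no block is idle. By time division on the uplink, the users send their messages in advance and, in the intervening block, finely quantized first-slot outputs. The relay subtracts its own contribution and learns the noises with arbitrarily small mean-square error. The relay's power and the users' linear estimation errors then change arbitrarily little. So do the resulting achievable rates, and the violation persists.

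## References

[1] S.-C. Lin and I-H. Wang, "On two-pair two-way relay channel with an intermittently available relay," *Proc. IEEE ISIT*, 2015. arXiv:1504.05679.

[2] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[3] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[4] A. Sezgin, A. S. Avestimehr, M. A. Khajehnejad and B. Hassibi, "Divide-and-conquer: Approaching the capacity of the two-pair bidirectional Gaussian relay network," *IEEE Trans. Inf. Theory*, 2012.

[5] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electron. Lett.*, 1971; H. Harashima and H. Miyakawa, "Matched-transmission technique for channels with intersymbol interference," *IEEE Trans. Commun.*, 1972.

[6] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback: Capacity and algorithms," *Proc. NetCod*, 2009.

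[7] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[8] A. Vahid, M. A. Maddah-Ali and A. S. Avestimehr, "Approximate capacity region of the MISO broadcast channels with delayed CSIT," arXiv:1405.1143.

[9] S.-C. Lin and I-H. Wang, "Gaussian broadcast channels with intermittent connectivity and hybrid state information at the transmitter," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[10] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[11] M. P. Wilson, K. Narayanan, H. Pfister and A. Sprintson, "Joint physical layer coding and network coding for bi-directional relaying," arXiv:0805.0012.

[12] J. Zhu and M. Gastpar, "Typical sumsets of linear codes," arXiv:1511.08435.

[13] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "A joint typicality approach to algebraic network information theory," arXiv:1606.09548; see also arXiv:1901.03274.

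[14] A. Campello, D. Dadush and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," *IEEE Trans. Inf. Theory*, 2019.

[15] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[16] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765.
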